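# Online Learning with Automata at the Optimal Polynomial-Time Ratio to the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning against the expert sequences accepted by a weighted automaton. The guarantee of Mohri and Yang (2017) for this problem depends only on the number and the weights of these sequences, and their algorithm can miss the minimax regret by a polynomial factor. We extend their algorithm and their bound by perturbing the transitions that have not yet been read, at essentially the same computational cost. With $N$ experts, $T$ rounds and $K$ accepted sequences, the unweighted regret on every deterministic automaton is at most $\sqrt{2-1/\lceil N/2\rceil}$ times the minimax regret of that automaton, plus $2T^{1/4}(\log K)^{3/4}$. We then show that, for every $N\ge3$, no polynomial-time algorithm achieves a smaller constant unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. For the weighted regret, the same constant appears as a rescaling of the losses, and a purely multiplicative guarantee is ruled out under the same assumption.

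## 1 Introduction

In prediction with expert advice, a learner repeatedly chooses among $N$ experts and is compared with the best of them (Littlestone and Warmuth, 1994; Cesa-Bianchi and Lugosi, 2006). In a changing environment, a sequence of experts is a more useful benchmark. Herbster and Warmuth (1998) considered sequences with few shifts. Mohri and Yang (2017) allowed any family of $K$ sequences accepted by a weighted finite automaton (WFA). Their Automata Weighted-Majority algorithm (AWM) runs in time linear in the size of the unrolled automaton. Their main theorem bounds its regret by $\sqrt{T\log K/2}$, with a refinement for non-uniform weights. This bound ignores the overlap between accepted sequences, which is typically extensive.

Overlap is taken into account in the literature on static experts. For binary prediction, the minimax regret is exactly a Rademacher average (Cover, 1965; Cesa-Bianchi and Lugosi, 2006, Chapter 8). It is attained by *random playout*, that is, by simulating the remaining rounds (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012). In work on contextual bandits, Rakhlin and Sridharan (2016) extended playouts to many actions. The full-information form of their potential is four times the lower bound given by fair-coin losses. Optimality up to *some* constant for the unweighted regret should therefore be credited to this line of work.

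Computational obstacles to optimal learning are known for mistake bounds and the Littlestone dimension (Frances and Litman, 1998; Manurangsi and Rubinstein, 2017). To our knowledge, the best ratio to the minimax regret that an efficient learner can guarantee against expert sequences has not been determined for any $N\ge3$.

In this paper, we determine that ratio for every $N$, up to an additive remainder. It equals $\sqrt\rho$, where
$$\rho=2-\frac1{\lceil N/2\rceil}.$$
Thus it is $1$ for two experts and $\sqrt{3/2}$ for three or four, and it tends to $\sqrt2$. We first give a linear-time algorithm attaining it, with a bound that contains the AWM bound as a special case, and a variant with ratio $\rho$ and no remainder (Section 3). We then prove the matching computational lower bound (Section 4).

## 2 Learning setup

Let $\Sigma$ be a set of $N\ge2$ experts. At round $t\in[T]$, the learner draws $i_t\in\Sigma$ and then observes $l_t\in[0,1]^\Sigma$. We write $p_t$ for the law of $i_t$, which is a function of $l_1,\dots,l_{t-1}$. For any vectors $v_1,\dots,v_T$ and any $x\in\Sigma^T$, let $v(x)=\sum_tv_t[x_t]$.

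A WFA $\mathcal C$ with non-negative weights defines the set $X=\{x\in\Sigma^T:\mathcal C(x)>0\}$, of size $K\ge2$, and the distribution $q\propto\mathcal C$ on $X$. Put $f(x)=\log(Kq[x])$. The worst-case *weighted regret* of an algorithm $\mathcal A$ and the minimax regret are
$$\mathrm{Reg}_T(\mathcal A,\mathcal C)=\sup_{l_1,\dots,l_T}\max_{x\in X}\Big\{\sum_{t=1}^Tp_t\cdot l_t-l(x)+f(x)\Big\},\qquad V_T(\mathcal C)=\inf_{\mathcal A}\mathrm{Reg}_T(\mathcal A,\mathcal C).$$
The infimum ranges over all algorithms, efficient or not. The *unweighted* quantities $\mathrm{Reg}^0_T$ and $V^0_T$ are obtained by setting $f=0$. We write $V_T^{[\sigma]}$ for the minimax weighted regret when the losses lie in $[0,\sigma]$.

Let $\nu=\lceil N/2\rceil$. A *balanced vector* consists of the first $N$ coordinates of a uniformly random element of $\{\pm\frac12\}^{2\nu}$ with sum zero. Let $\xi_1,\dots,\xi_T$ be independent balanced vectors. They are centered and, for $a\ne b$,
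$$\mathbb E\,(\xi_t[a]-\xi_t[b])^2=\frac{\nu}{2\nu-1}=\frac1\rho.\tag{1}$$
Define
$$W(\sigma)=\mathbb E\max_{x\in X}\{f(x)+\sigma\xi(x)\},\qquad W^0=\mathbb E\max_{x\in X}\xi(x).$$
Against the losses $l_t=\sigma(\frac12-\xi_t)$, every learner has expected loss $\sigma T/2$. Hence
$$W(\sigma)\le V_T^{[\sigma]}(\mathcal C),\qquad W^0\le V^0_T(\mathcal C).\tag{2}$$

## 3 Perturbed Automata Weighted-Majority algorithm

The algorithm, PAWM, has a learning rate $\eta$ and a noise level $\sigma$. At round $t$, it scores each sequence using the true losses for the past and noise for the future:
$$S_t(x)=f(x)-\sum_{s<t}l_s[x_s]+\sigma\sum_{s>t}\xi_s[x_s].$$
It then draws $i_t$ from
$$w_t[a]\propto\sum_{x\in X:\,x_t=a}e^{\eta S_t(x)},$$
so that $p_t=\mathbb E\,w_t$. For the unweighted regret, it is run with $f=0$.

**Theorem 1.** *Let $\eta\in(0,1]$, $\sigma_\eta=(1+\eta)\sqrt\rho$ and $\sigma\in[0,\sigma_\eta]$. For every WFA $\mathcal C$,*
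$$\mathrm{Reg}_T(\mathrm{PAWM},\mathcal C)\le\Big(1-\frac{\sigma^2}{\sigma_\eta^2}\Big)\frac{\eta T}8+\frac1\eta\,\mathbb E\log\Big[K^\eta\sum_{x\in X}q[x]^\eta e^{\eta\sigma\xi(x)}\Big].\tag{3}$$
*For $\sigma=\sigma_\eta$, this gives*
$$\mathrm{Reg}_T(\mathrm{PAWM},\mathcal C)\le V_T^{[\sigma_\eta]}(\mathcal C)+\frac{\log K}\eta,\qquad \mathrm{Reg}^0_T(\mathrm{PAWM},\mathcal C)\le\sigma_\eta V^0_T(\mathcal C)+\frac{\log K}\eta.\tag{4}$$
*If, in addition, $\eta=\min\{1,(\log K/T)^{1/4}\}$, then*
$$\mathrm{Reg}^0_T(\mathrm{PAWM},\mathcal C)\le\sqrt\rho\;V^0_T(\mathcal C)+2T^{1/4}(\log K)^{3/4}.\tag{5}$$

The proof is in Appendix A. For $\sigma=0$, PAWM is AWM and (3) is the first inequality of Theorem 1 of Mohri and Yang (2017). That choice can remain preferable on particular automata. For $\sigma=\sigma_\eta$, the term $\eta T/8$ disappears, and the regret is controlled by the minimax regret of the automaton at hand.

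The remainder in (5) is negligible compared with $\sqrt{T\log K}$ whenever the latter is sublinear in $T$. It is also negligible compared with $V_T^0$ when $K$ is polynomial in $T$ and $V_T^0=\Omega(\sqrt T)$, as for a fixed number of shifts. More generally, (4) gives the ratio $\sqrt\rho+o(1)$ for a suitable $\eta$ whenever $\log K=o(V^0_T)$.

The remainder can be removed at the price of a larger constant. The variant $\mathrm{PAWM}_\infty$ uses $\sigma=\rho$ and computes $Z_t[a]=\max\{S_t(x):x\in X,\ x_t=a\}$, with $\max\emptyset=-\infty$. It draws $i_t$ from $w_t[a]=(Z_t[a]-\tau)_+$, where $\tau$ makes these numbers sum to one.

**Theorem 2.** *For every WFA $\mathcal C$,*
$$\mathrm{Reg}_T(\mathrm{PAWM}_\infty,\mathcal C)\le W(\rho)\le V_T^{[\rho]}(\mathcal C),\qquad \mathrm{Reg}^0_T(\mathrm{PAWM}_\infty,\mathcal C)\le\rho W^0\le\rho V^0_T(\mathcal C).$$

The proof is in Appendix B. In particular, $W^0\le V_T^0\le\rho W^0$, and for $N=2$ we recover Cover's exact solution.

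No tuning of AWM gives a comparable guarantee. Take $m=\lfloor\sqrt T\rfloor$ and $X=\{b^T\}\cup\{a,b\}^ma^{T-m}$, with unit weights. Then $V^0_T=W^0=O(\sqrt T)$. Give AWM zero losses for $m$ rounds, and thereafter a unit loss on its more probable expert only.

- Its log-odds in favor of $a$ start at $m\log2$ and fall by $\eta$ per round. Until they become negative, AWM pays at least $1/2$ per round and $b^T$ pays nothing.
- They then alternate between two values at distance $\eta$. Each pair of rounds costs AWM $1+\Omega(\min\{\eta,1\})$ and costs $b^T$ exactly $1$.

The regret is therefore $\Omega(T^{3/4})$: from the first phase if $\eta\le T^{-1/4}$, and from the second otherwise.

**Efficient algorithm.** As for AWM, assume that $\mathcal C$ is deterministic, and unroll it into $T$ layers. Let $E_t$ be the set of transitions reading the $t$th symbol, and let $E=\bigcup_tE_t$. PAWM is implemented as follows.

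1. Raise all weights to the power $\eta$, or set the positive ones to one for the unweighted regret. Draw $\xi_1,\dots,\xi_T$.
2. In one backward pass, compute the total weight $\beta[u]$ of the accepting continuations from each state $u$, with each $e\in E_t$ multiplied by $e^{\eta\sigma\xi_t[\mathrm{lab}[e]]}$. Set $\alpha=1$ at the initial state.
3. At round $t$, obtain $w_t[a]$ by normalizing the sum of $\alpha[\mathrm{src}[e]]\,\mathrm{weight}[e]\,\beta[\mathrm{dest}[e]]$ over the transitions $e\in E_t$ labeled $a$.
4. After observing $l_t$, propagate $\alpha$ through $E_t$ with the weights $\mathrm{weight}[e]\,e^{-\eta l_t[\mathrm{lab}[e]]}$.

The total cost is $O(|E|+NT)$ arithmetic operations, which is the cost of AWM plus that of reading the losses. The variant $\mathrm{PAWM}_\infty$ uses the same passes in the $(\max,+)$ semiring and finds $\tau$ by linear-time selection.

A single draw of the noise suffices for any loss sequence fixed in advance. If the losses may react to the sampled experts, the noise should be redrawn at each round, so that $i_t$ has conditional law $p_t$. The bounds then remain valid, and the running time is multiplied by $T$.

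The rule defining $\mathrm{PAWM}_\infty$ is the water-filling playout of Rakhlin and Sridharan (2016), with smaller and negatively correlated noise. The idea that perturbations can pay for the variance of exponential weights at a large learning rate also appears in Voitovych et al. (2026), who perturb past rounds in smoothed online learning. Here, balanced noise lets us match the two variances with the best possible constant.

## 4 Optimality among efficient algorithms

An algorithm is *efficient* if it is a possibly randomized algorithm running in time polynomial in $T$ and in the size of its input.

**Theorem 3.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Fix $N\ge3$, $\epsilon>0$ and $d\ge1$, and let $\mathcal A$ be efficient.*

*(i) There are deterministic automata $\mathcal C$ with unit weights, and arbitrarily large horizons $T$, such that*
$$\mathrm{Reg}_T^0(\mathcal A,\mathcal C)\ge(\sqrt\rho-\epsilon)\,V_T^0(\mathcal C)+K^dT^{1/2-\epsilon}.$$

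*(ii) There is a sequence of deterministic WFAs and horizons along which $\mathrm{Reg}_T(\mathcal A,\mathcal C)\to\infty$ and $V_T(\mathcal C)=o(\mathrm{Reg}_T(\mathcal A,\mathcal C))$.*

By (i), the constant in (5) cannot be lowered, even with a far larger remainder. By (ii), the rescaling of the losses in our weighted bounds cannot be replaced by any constant factor in front of $V_T$. The hard automata are prefix trees of polynomially many sequences, and the hard loss sequences are fixed in advance.

The proof is in Appendix C. A loss vector in $\{0,1\}^\Sigma$ separates at most a fraction $1/\rho$ of the pairs of experts. We build blocks of rounds in which the adversary can separate all relevant pairs if a Label Cover instance is satisfiable, and only about a fraction $1/\rho$ of them otherwise. The regret of the block changes by a factor $\sqrt\rho$ between the two cases.

The blocks are arranged in a tree in which satisfiable instances are rare. An unbounded learner can locate them, so the adversary cannot profit while moving toward one. An efficient learner cannot locate them, and pays the larger regret at every level.

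## 5 Conclusion

Perturbing the unread part of the automaton turns AWM into a linear-time algorithm whose unweighted regret is within a factor $\sqrt{2-1/\lceil N/2\rceil}$ of the minimax regret, up to an additive remainder. This factor is optimal for polynomial-time algorithms unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. If no remainder at all is allowed, our results place the best factor between $\sqrt\rho$ and $\rho$, and its exact value remains open.

## A Proof of Theorem 1

For a distribution $w$ on $\Sigma$, let $\Psi_w(v)=\log\sum_aw[a]e^{v[a]}-w\cdot v$.

**Lemma 1.** *Let $\theta=\sigma^2/\sigma_\eta^2$. For every $w$, every $l\in[0,1]^\Sigma$ and a balanced vector $\xi$,*
$$\mathbb E\,\Psi_w(\eta\sigma\xi)\ge\theta\,\Psi_w(-\eta l).$$

*Proof.* Suppose that $\max v-\min v\le1$, and put $h(s)=\Psi_w(sv)$. Then $h(0)=h'(0)=0$. Moreover, $h''(s)$ and $h'''(s)$ are the second and third central moments of $v$ under the distribution proportional to $we^{sv}$, so $|h'''|\le h''$. Thus $e^{-s}h''(0)\le h''(s)\le e^sh''(0)$ for $s\ge0$. Integrating twice gives
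$$(e^{-s}-1+s)\operatorname{Var}_w(v)\le\Psi_w(sv)\le(e^s-1-s)\operatorname{Var}_w(v).$$
Since $\operatorname{Var}_w(v)=\frac12\sum_{a\ne b}w[a]w[b](v[a]-v[b])^2$, equation (1) gives $\operatorname{Var}_w(l)\le\rho\,\mathbb E\operatorname{Var}_w(\xi)$. It remains to show that
$$e^{-\eta\sigma}-1+\eta\sigma\ge\theta\rho\,(e^\eta-1-\eta).$$
The inequality $e^{-s}\ge\frac{2-s}{2+s}$, the bound $\sigma\le2\sqrt2$ and the exponential series give
$$e^{-\eta\sigma}-1+\eta\sigma\ge\frac{\eta^2\sigma^2}{2+\eta\sigma}\ge\frac{\theta\rho\,\eta^2(1+\eta)^2}{2(1+\sqrt2\,\eta)},\qquad e^\eta-1-\eta\le\frac{\eta^2}{2(1-\eta/3)}.$$
The claim follows because $(1+\eta)^2(1-\eta/3)\ge1+\frac53\eta\ge1+\sqrt2\,\eta$ on $[0,1]$. ∎

For $0\le t\le T$, define the potential
$$\Phi_t=\frac1\eta\,\mathbb E\log\sum_{x\in X}\exp\Big(\eta\Big[f(x)-\sum_{s\le t}l_s[x_s]+\sigma\sum_{s>t}\xi_s[x_s]\Big]\Big).$$
The bracket equals $S_t(x)-l_t[x_t]$ in $\Phi_t$ and $S_t(x)+\sigma\xi_t[x_t]$ in $\Phi_{t-1}$. The vector $\xi_t$ is centered and independent of $w_t$. Lemma 1 and Hoeffding's lemma therefore yield
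$$\begin{aligned}p_t\cdot l_t+\Phi_t-\Phi_{t-1}&=\frac1\eta\,\mathbb E\big[\Psi_{w_t}(-\eta l_t)-\Psi_{w_t}(\eta\sigma\xi_t)\big]\\&\le\frac{1-\theta}\eta\,\mathbb E\,\Psi_{w_t}(-\eta l_t)\le(1-\theta)\frac\eta8.\end{aligned}$$
Summing over $t$ and using $\Phi_T\ge\max_x\{f(x)-l(x)\}$ proves (3).

Bounding a sum by $K$ times its largest term gives $\Phi_0\le W(\sigma)+\eta^{-1}\log K$. When $f=0$, we have $W(\sigma)=\sigma W^0$. Together with (2), this proves (4).

Finally, Hoeffding's maximal inequality gives $W^0\le\sqrt{T\log K/2}$. Since $\rho\le2$, the unweighted regret is at most
$$\sqrt\rho\,W^0+\eta\sqrt{T\log K}+\frac{\log K}\eta.$$
This proves (5) when $\log K\le T$. Otherwise (5) holds because the regret is at most $T$. ∎

## B Proof of Theorem 2

Fix $t$ and $\xi_{t+1},\dots,\xi_T$, and drop the index $t$. Let $A$ be the support of $w$, let $s=|A|$, and let $\bar Z$ be the average of $Z$ over $A$. Then $\tau=\bar Z-1/s$. For every $a$, we have $w\cdot l-l[a]\le1-w[a]$ and $Z[a]-w[a]\le\tau$. Hence
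$$w\cdot l+\max_a\{Z[a]-l[a]\}\le\bar Z+1-\frac1s.\tag{6}$$

By exchangeability, a uniformly chosen maximizer of $\xi$ on $A$ is uniform on $A$. If $\pi_s$ denotes the probability that $\xi$ is constant on $A$, it follows that
$$\mathbb E\max_a\{Z[a]+\rho\xi[a]\}\ge\bar Z+\rho\,\mathbb E\max_{a\in A}\xi[a]=\bar Z+\frac\rho2(1-\pi_s).\tag{7}$$
The right side of (7) dominates that of (6) exactly when
$$\pi_s\le\frac{2\nu-s}{s(2\nu-1)}.$$
This holds with equality for $s=1$, and $\pi_s=0$ for $s>\nu$. The remaining cases follow by induction, since for $1\le s<\nu$,
$$\frac{\pi_{s+1}}{\pi_s}=\frac{\nu-s}{2\nu-s}\le\frac{s(2\nu-s-1)}{(s+1)(2\nu-s)}.$$

Now set $\Phi_t=\mathbb E\max_x\{f(x)-\sum_{r\le t}l_r[x_r]+\rho\sum_{r>t}\xi_r[x_r]\}$. Averaging (6) and (7) over the future noise gives $p_t\cdot l_t+\Phi_t\le\Phi_{t-1}$. The regret is thus at most $\Phi_0=W(\rho)$, which equals $\rho W^0$ when $f=0$. Inequality (2) completes the proof. ∎

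## C Proof of Theorem 3

We may assume that $\epsilon<\sqrt\rho-1$. Put $\gamma=1/\sqrt\rho>1/\sqrt2$. Choose an integer $k\ge2$ and $\delta\in(0,\frac1{10})$ such that
$$2k(1-\delta)>(\sqrt\rho-\epsilon)(2k\gamma+1+12k\delta).\tag{8}$$
Let $P$ be the set of ordered pairs of distinct experts, and let $\beta=4^{-1/\delta}$. Asymptotic notation refers to the instance size $n\to\infty$, with all constants fixed.

### C.1 Tools

A *Label Cover* instance consists of a simple bipartite graph with left vertices $[n]$, right vertices $[Dn]$ and all left degrees equal to $D$, together with a map $\pi_{uv}:[R]\to[R]$ for each edge. A labeling of the vertices by $[R]$ satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$.

Call an instance YES if some labeling satisfies all edges. Call it NO if no labeling satisfies more than a fraction $\beta\delta^3/|P|$ of them. By the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998), there are constants $D$ and $R$ for which distinguishing YES from NO is NP-hard. The form above is the repeated clause–variable game, padded with isolated right vertices and unused right labels.

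The next three lemmas are standard. The first follows the minimax argument of Lipton and Young (1994), and the second is an amplification device in the style of Zuckerman (1996).

**Lemma 2.** *If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, then for every polynomial $p$ and infinitely many $n$, there are distributions $\mathcal Y_n$ on YES instances and $\mathcal N_n$ on NO instances that no circuit of size $p(n)$ distinguishes with advantage greater than $1/p(n)$.*

*Proof.* Suppose not. For each large $n$ at which both kinds of instance exist, apply the minimax theorem to the game with payoff $F(I)-F(I')$. Here $F$ is a circuit of size $p(n)$ or its negation, $I$ is YES and $I'$ is NO. We obtain a distribution on circuits such that $\mathbb EF(I)-\mathbb EF(I')\ge1/p(n)$ for all such $I,I'$.

There are $2^{O(n\log n)}$ instances. By Hoeffding's inequality, some sample of polynomially many circuits approximates $\mathbb EF$ within $1/(3p(n))$ on all of them. Thresholding the sample average distinguishes YES from NO with polynomial-size circuits, a contradiction. ∎

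**Lemma 3.** *For $n\ge4$ and $m\ge1$, there are tuples $(u_1(z),\dots,u_m(z))\in[n]^m$, indexed by $z\in\{0,1\}^m$, with the following property. For all sets $G_1,\dots,G_m\subseteq[n]$ of size at most $\beta n$, fewer than $nm$ values of $z$ have $u_s(z)\in G_s$ for more than $\delta m$ indices $s$.*

*Proof.* Draw all entries independently and uniformly. For fixed sets, each $z$ has more than $\delta m$ such indices with probability at most $2^m\beta^{\delta m}=2^{-m}$. The probability that $nm$ values of $z$ do so is at most $1/(nm)!<2^{-nm}$. There are at most $2^{nm}$ choices of the sets. ∎

**Lemma 4.** *For all large $m$ and all $L'\ge2^{4m}$, there is a code $c:\{0,1\}^m\to\{\pm1\}^{L'}$ such that, for uniform $\omega\in\{\pm1\}^{L'}$ and $H=m\log2$,*
$$\mathbb E\max_z\tfrac12\langle c(z),\omega\rangle\ge(1-\delta)\sqrt{L'H/2}.$$

*Proof.* For a uniformly random code, the $e^H$ inner products are independent sums of $L'$ signs. By the Berry–Esseen theorem, each exceeds $(1-\delta/2)\sqrt{2L'H}$ with probability at least $e^{-(1-\delta/2)^2H-o(H)}-e^{-2H}$. Their maximum therefore exceeds this threshold with probability $1-o(1)$. Its negative part has expectation at most $\sqrt{L'}$. The inequality thus holds on average over the code. ∎

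### C.2 The automaton

**Parameters.** Fix an integer $\Gamma\ge\delta^{-2}\log_2(4R)$ and then a large integer $\kappa$. For $0\le i\le2k$, set
$$m_i=\Gamma^i\lceil\log_2n\rceil,\qquad H_i=m_i\log2,\qquad L_i=\frac{D|P|^Rm_{2k}^2\,n^\kappa}{m_i}.$$
The quantity $U=\sqrt{L_iH_i/2}$ does not depend on $i$, and will be our unit of regret. For large $\kappa$ and $n$, we have $L_i\ge2^{4m_i}$. For each $i$, fix tuples as in Lemma 3 with $m=m_i$, and a code $c_i:\{0,1\}^{m_i}\to\{\pm1\}^{L_i}$ as in Lemma 4. The variable $z_i$ ranges over $\{0,1\}^{m_i}$.

**Nodes.** A *node of depth* $j\in[k]$ is a tuple $\alpha=(z_0,\dots,z_{2j-3})$. The root, of depth one, is the empty tuple. A *table* assigns a YES or NO instance $I_\alpha$ to each node. It is *admissible* if, for every node $\alpha$ of depth $j<k$ and every $z_{2j-2}$, at most one value of $z_{2j-1}$ gives a node $(\alpha,z_{2j-2},z_{2j-1})$ with a YES instance.

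**Rounds.** Each node $\alpha$ of depth $j$ owns two blocks of rounds, of *levels* $i=2j-1$ and $i=2j$. The rounds of the level-$i$ block are indexed by
$$(s,v,h,r)\in[m_{2j-2}]\times[Dn]\times P^{[R]}\times[r_i],\qquad r_i=\frac{L_i}{m_{2j-2}D|P|^R}\in\mathbb N.$$
Thus $h$ assigns a pair of experts $h(y)=(h^+(y),h^-(y))$ to each label $y$. Blocks are played level by level, in the order
$$1,\ 3,\ \dots,\ 2k-1,\ 2k,\ 2k-2,\ \dots,\ 2.\tag{9}$$
A round $(s,v,h,r)$ of $\alpha$ is *active for* $z_{2j-2}$ if $v$ is a neighbor of $u_s(z_{2j-2})$ in $I_\alpha$. For each $z_{2j-2}$, the level-$i$ block has exactly $L_i$ active rounds.

**Sequences.** Fix a default expert $o$. An accepted sequence is specified by $z_0,\dots,z_{2k}$ and by label vectors $\lambda_j\in[R]^{m_{2j-2}}$ for $j\in[k]$. For each $j$ and each $i\in\{2j-1,2j\}$, consider the level-$i$ block of $\alpha=(z_0,\dots,z_{2j-3})$. In the $e$th round $t=(s,v,h,r)$ of that block that is active for $z_{2j-2}$, the sequence uses the pair
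$$(a_t^+,a_t^-)=h\big(\pi_{uv}(\lambda_j[s])\big),\qquad u=u_s(z_{2j-2}),$$
where $\pi_{uv}$ belongs to $I_\alpha$. It plays $a_t^+$ or $a_t^-$ according to the sign $c_i(z_i)[e]$. In all other rounds it plays $o$.

Let $\mathcal C$ be the prefix tree of these sequences, with unit weights. We have $K\le n^{O(1)}$ and $T\le n^{\kappa+O(1)}$, where the $O(1)$ terms do not depend on $\kappa$. Since $U=\Omega(n^{\kappa/2})$, we can choose $\kappa$ so that
$$K^dT^{1/2-\epsilon}=o(U).\tag{10}$$
With the tuples and codes hardwired, a polynomial-size circuit computes $\mathcal C$ from the table.

### C.3 Upper bound on the minimax regret

We first show that a NO instance leaves little variance on the pairs in use. The list-decoding argument is modeled on reductions for covering problems (Feige, 1998).

**Lemma 5.** *Let $\alpha$ have depth $j$ and a NO instance, and fix one of its blocks. Suppose that each round $t$ of the block carries a function $Q_t:P\to[0,1]$ with average at most $1/\rho$. Call $z_{2j-2}$ heavy if, for some $\lambda_j$, the average of $Q_t(a_t^+,a_t^-)$ over the active rounds exceeds $1/\rho+3\delta$. Then fewer than $nm_{2j-2}$ values are heavy.*

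*Proof.* Let $\varphi_{s,v}(y)$ be the average of $Q_{(s,v,h,r)}(h(y))$ over $(h,r)$, and let
$$J_{s,v}=\{y\in[R]:\varphi_{s,v}(y)>1/\rho+\delta\}.$$
Suppose that $J=J_{s,v}$ is non-empty. For uniform $h$, the pairs $h(y)$, $y\in J$, are independent and uniform on $P$. Their empirical distribution has expected $\ell_1$ distance at most $\sqrt{|P|/|J|}$ from the uniform distribution. The average of $\varphi_{s,v}$ over $J$ is therefore at most $1/\rho+\sqrt{|P|/|J|}$. Hence $|J|\le|P|/\delta^2$.

Let $G_s$ be the set of left vertices $u$ having a label $\lambda$ such that $\pi_{uv}(\lambda)\in J_{s,v}$ for more than $\delta D$ neighbors $v$. Give each $u\in G_s$ such a label, and give each $v$ a uniform element of $J_{s,v}$ when that set is non-empty. In expectation, this satisfies at least a fraction $(|G_s|/n)\,\delta^3/|P|$ of the edges. Since the instance is NO, $|G_s|\le\beta n$.

The average in the statement equals the average of $\varphi_{s,v}(\pi_{uv}(\lambda_j[s]))$ over $s$ and over the neighbors $v$ of $u=u_s(z_{2j-2})$. If $u_s(z_{2j-2})\in G_s$ for at most a fraction $\delta$ of the indices $s$, then at most a fraction $2\delta$ of these terms exceed $1/\rho+\delta$. Such a value is not heavy, and Lemma 3 concludes the proof. ∎

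We now use the dual form of the minimax regret:
$$V_T(\mathcal C)=\sup\,\mathbb E\Big[\sum_t\min_a\mathbb E_{t-1}l_t[a]+\max_{x\in X}\{f(x)-l(x)\}\Big].$$
The supremum is over all laws of the loss sequence, and $\mathbb E_{t-1}$ conditions on $l_1,\dots,l_{t-1}$. This identity results from applying the minimax theorem in each round (Abernethy et al., 2009). The term $f$ only changes the terminal payoff and does not affect that argument.

Put $\zeta_t=\mathbb E_{t-1}l_t-l_t$ and $Y(x)=\sum_t(\zeta_t[x_t]-\zeta_t[o])$. Since $\min_a\mathbb E_{t-1}l_t[a]\le\mathbb E_{t-1}l_t[x_t]$ and $\mathbb E\,\zeta_t[o]=0$,
$$V_T(\mathcal C)\le\sup\,\mathbb E\max_{x\in X}\{f(x)+Y(x)\}.\tag{11}$$

**Lemma 6.** *Let $\Delta=(2k\gamma+1+12k\delta)U$. Uniformly over admissible tables and laws of the losses,*
$$\mathbb E\big(\max_xY(x)-\Delta\big)_+=o(U).$$

*Proof.* Let $Q_t(a,b)=\mathbb E_{t-1}(l_t[a]-l_t[b])^2$. The average of $(l[a]-l[b])^2$ over $P$ is convex in $l$, so it is maximized on $\{0,1\}^\Sigma$. Its maximum is $2\lfloor N/2\rfloor\lceil N/2\rceil/(N(N-1))=1/\rho$. Lemma 5 therefore applies to every realization of the $Q_t$.

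*Decomposition.* A *context* at level $i\ge1$ is a tuple $(z_0,\dots,z_{i-1},\lambda_{\lceil i/2\rceil})$. It determines the level-$i$ block, its active rounds and their pairs. There are at most $(4R)^{m_{i-1}}\le e^{\delta^2H_i}$ contexts. We have $Y(x)=\sum_{i=1}^{2k}(A_i+B_i)$, where
$$A_i=\sum_{t\text{ active}}\Big(\frac{\zeta_t[a_t^+]+\zeta_t[a_t^-]}2-\zeta_t[o]\Big),\qquad B_i=\sum_{t\text{ active}}\pm\frac{\zeta_t[a_t^+]-\zeta_t[a_t^-]}2,$$
and the signs are given by $c_i(z_i)$.

The martingale $A_i$ depends on $x$ only through the context, and its increments have conditional range at most $2$. The martingale $B_i$ also depends on $z_i$. Its increments have conditional range at most $1$ and conditional variance at most $Q_t(a_t^+,a_t^-)/4$. Call level $i$ *light* for $x$ if
$$\sum_{t\text{ active}}Q_t(a_t^+,a_t^-)\le(\gamma^2+3\delta)L_i.$$

*Exceptional values.* Given $z_0,\dots,z_{i-1}$, with $1\le i\le2k-2$, call $z_i$ *exceptional* in either of the following cases:

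- $i$ is odd and the node $(z_0,\dots,z_i)$ has a YES instance.
- $i$ is even, the node $(z_0,\dots,z_{i-1})$ has a NO instance, and $z_i$ is heavy for one of its two blocks.

No value is exceptional at levels $2k-1$ and $2k$. By admissibility and Lemma 5, each context has at most $2nm_i\le n^2\le e^{\delta^2H_i}$ exceptional values when $n$ is large.

These values are determined before level $i$ is played. For odd $i$, they depend only on the table. For even $i$, they depend on blocks of levels $i+1$ and $i+2$, which come earlier in (9).

*Concentration.* For large $n$, each of the following statements holds simultaneously for all $x$, except with probability $e^{-\delta^2H_i}$:

1. $A_i\le3\delta U$.
2. $B_i\le(1+3\delta)U$.
3. $B_i\le3\delta U$ if $z_i$ is exceptional.
4. $B_i\le(\gamma+3\delta)U$ if level $i$ is light.

By the Azuma–Hoeffding inequality, a martingale with $L_i$ increments of conditional range at most $b$ exceeds $b\sqrt{L_iy/2}=bU\sqrt{y/H_i}$ with probability at most $e^{-y}$. Statement 1 follows with $y=2\delta^2H_i$ and a union bound over contexts. Statement 2 follows with $y=(1+2\delta^2)H_i$ and a union bound over contexts and $z_i$. For statement 3, condition on the losses preceding level $i$, take $y=3\delta^2H_i$, and use a union bound over contexts and their exceptional values.

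For statement 4, we use the inequality of Freedman (1975). For a martingale with increments bounded by one, the probability that it exceeds $\sqrt{2vy}+2y$ while its total conditional variance is at most $v$ is at most $e^{-y}$. Take $v=(\gamma^2+3\delta)L_i/4$ and $y=(1+2\delta^2)H_i$, with a union bound over contexts and $z_i$. The resulting threshold is
$$\sqrt{(\gamma^2+3\delta)(1+2\delta^2)}\;U+O(H_i)\le(\gamma+3\delta)U.$$

*Counting levels.* Suppose that all four statements hold at every level. Fix $x$, and let $e$ be its number of exceptional values. If $j\ge2$ and neither $z_{2j-3}$ nor $z_{2j-2}$ is exceptional, then the depth-$j$ node of $x$ has a NO instance and $z_{2j-2}$ is not heavy. Levels $2j-1$ and $2j$ are then light. Hence at most $2(e+1)$ levels are not light, and
$$\frac{Y(x)}U\le2k\gamma-e\gamma+2(e+1)(1-\gamma)+12k\delta\le\frac\Delta U.$$
The last step uses $2(1-\gamma)\le\gamma\le1$, which holds because $\gamma>2/3$.

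Thus $\max_xY(x)\le\Delta$ except with probability $8ke^{-\delta^2H_1}=o(1)$. Each $Y(x)$ is a sum of at most $\sum_{i\ge1}L_i\le2L_1$ bounded martingale differences, and $\log K=O(H_1)$. The Azuma–Hoeffding inequality and a union bound give $\mathbb E\max_xY(x)^2=O(L_1H_1)=O(U^2)$. The Cauchy–Schwarz inequality completes the proof. ∎

By (11), every admissible table therefore satisfies
$$V^0_T(\mathcal C)\le\Delta+o(U).\tag{12}$$

### C.4 Lower bound for efficient algorithms

Take $n$, $\mathcal Y_n$ and $\mathcal N_n$ from Lemma 2, for a polynomial $p$ specified below. Draw independent uniform signs $\omega_1,\dots,\omega_T$, and build a table by increasing depth as follows.

The root is *marked*. Each marked node receives an independent instance from $\mathcal Y_n$, and each other node receives one from $\mathcal N_n$. For each marked node $\alpha$ of depth $j<k$ and each $z_{2j-2}$, mark one child $(\alpha,z_{2j-2},z_{2j-1})$. It is the child whose codeword $c_{2j-1}(z_{2j-1})$ has the largest inner product with the signs of the active rounds in the odd-level block of $\alpha$, with ties broken by a fixed rule. No other nodes are marked. The table is admissible, and its instances of depth at most $j$ are independent of the signs in blocks of depth at least $j$.

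Fix a satisfying labeling for each YES instance. The losses are $l_t=\frac12-g_t$, where $g_t=0$ in the blocks of unmarked nodes. In a round $t=(s,v,h,r)$ of a marked node whose satisfying labeling gives $v$ the label $y$, set
$$g_t[h^+(y)]=\frac{\omega_t}2,\qquad g_t[h^-(y)]=-\frac{\omega_t}2,$$
and set the other coordinates to zero.

**The best sequence gains almost $U$ per level.** Fix $z_0$ and descend from the root. At the current marked node of depth $j$, given $z_{2j-2}$, let $\lambda_j[s]$ be the satisfying label of $u_s(z_{2j-2})$. Choose $z_{2j-1}$ and $z_{2j}$ to maximize the inner products of their codewords with the signs of the active rounds in the two blocks, using the same rule for ties. If $j<k$, the next node is again marked. Call the resulting sequence $x^*$.

Condition on the signs of depth less than $j$ and on the instances of depth at most $j$. The active rounds of $x^*$ at depth $j$ are then fixed, and the signs of depth $j$ are uniform. Since every edge is satisfied, $x^*$ uses the pair $h(y)$ in each active round. Its gain on the active rounds of a block is thus half the maximal inner product. In the other rounds of depth $j$ it plays $o$, with zero expected gain. By Lemma 4,
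$$\mathbb E\,g(x^*)\ge2k(1-\delta)U.\tag{13}$$

**The learner gains almost nothing.** Note that $g_t$ is $\omega_t$ times a vector determined by the instance at the node owning round $t$. If $t$ has even level, then $\omega_t$ is independent of the table and of the earlier losses, so $\mathbb E\,g_t[i_t]=0$.

Suppose that $t$ has odd level $2j-1$. By (9), the vectors $g_1,\dots,g_t$ depend only on the signs and on the instances of depth at most $j$. Go through the nodes of depth greater than $j$, deepest first. At each step, modify the experiment so that the current node $\alpha$ receives an instance from $\mathcal N_n$, whether or not it is marked.

When $\alpha$ is treated, all deeper instances are already drawn independently from $\mathcal N_n$. Thus neither the other instances nor $g_1,\dots,g_t$ depend on the draw of $I_\alpha$. Condition on the signs, the other instances and the coins of $\mathcal A$, which also fixes whether $\alpha$ is marked. Then $g_t[i_t]\in\{0,\pm\frac12\}$ is half the difference of two Boolean functions of $I_\alpha$. Each is computed by a polynomial-size circuit that builds the automaton and runs $\mathcal A$ on hardwired losses.

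Choose $p(n)$ larger than the size of these circuits and than $T^2$. Each step then changes $\mathbb E\,g_t[i_t]$ by at most $1/p(n)$, and there are at most $T$ steps. After the last step, $\omega_t$ is independent of the table and of the earlier losses, so the expectation is zero. Summing over $t$ gives
$$\mathbb E\sum_tg_t[i_t]\le\frac{T^2}{p(n)}\le1.\tag{14}$$

### C.5 Completion of the proof

(i) By (13) and (14), some admissible table and some fixed loss sequence give
$$\mathrm{Reg}^0_T(\mathcal A,\mathcal C)\ge2k(1-\delta)U-1.$$
By (8) and (12), this exceeds $(\sqrt\rho-\epsilon)V_T^0(\mathcal C)$ by $\Omega(U)$. The claim follows from (10).

(ii) Add the sequence $o^T$ with weight one, and give every other accepted sequence the weight $2^{-\lceil\Delta/\log2\rceil}$. This weight has polynomially many bits and can be placed on the last transitions of the prefix tree. The total weight lies in $[1,K]$, so
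$$0\le f(o^T)\le\log K,\qquad-\Delta-\log2\le f(x)\le\log K-\Delta\quad\text{for }x\ne o^T.$$
Since $Y(o^T)=0$, inequality (11) and Lemma 6 give, for every admissible table,
$$V_T(\mathcal C)\le\log K+\sup\,\mathbb E\big(\max_xY(x)-\Delta\big)_+=o(U).$$
The proofs of (13) and (14) apply unchanged to this automaton. For some admissible table, we therefore have
$$\mathrm{Reg}_T(\mathcal A,\mathcal C)\ge2k(1-\delta)U-\Delta-2=\Omega(U),$$
where the last step uses (8) and $\sqrt\rho-\epsilon>1$. ∎
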